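# Round-Trip Hitting Times Determine the Monte Carlo Error of Finite Markov Chains up to Logarithmic Factors

Claude

*Autonomous unpublished manuscript*

A Markov chain sampler can be judged by how quickly it finds states or by how accurately it estimates expectations. We prove that these criteria agree up to logarithmic factors for all irreducible chains on a finite space, reversible or not. Search is measured by the mean duration of a *round trip* between two sets of states. Estimation is measured, for each function $f$, by the least $V(f)$ such that a stationary run of any length $t$ has mean squared error at most $V(f)/t$. Suppose that one sampler, with relaxation time $T$, makes every round trip at least as fast as a second sampler with the same target. We show that it then estimates every function as well as the second, up to a factor $O(\ell^3)$, where $\ell=\log(2+T)$. The converse holds with a factor $O(\ell)$. Both exponents are optimal. The first drops to 1, again optimally, when the second sampler is reversible. When the second sampler is the Independence Metropolis Sampler with target $p$ and proposal $q$, both factors can be replaced by $O(1/(1-\|p-q\|_{TV}))$.

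Keywords: Capacity, Efficiency Ordering, First Hitting Time, Independence Metropolis Sampler, Non-reversible Markov Chain.

## 1 Introduction

Maciuca and Zhu [8] proposed mean first hitting times as a measure of the efficiency of a sampler. For the Independence Metropolis Sampler (IMS) with target $p$, proposal $q$ and initial law $q$, they bounded the mean time to find state $i$ between a local factor $1/\min\{p_i,q_i\}$ and that factor times the global factor $1/(1-\|p-q\|_{TV})$. They also exhibited Metropolis-Hastings kernels that find states faster than the IMS. They set this criterion beside the usual notions of efficiency reviewed by Mira [10], which raises a basic question. *Does a sampler that searches better also estimate better, and conversely?*

The known links between hitting times and efficiency mostly concern one worst-case number attached to a chain. Aldous [1], Peres and Sousi [12] and Oliveira [11] characterized mixing times by hitting times of large sets. Hermon [6] did the same for the relaxation time, with a version for non-reversible chains. Chatterjee [4] showed that the smallest nonzero singular value of the generator governs the error of the worst function. Hitting times of non-reversible chains have also been studied through the singular value decomposition [17].

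Comparisons that hold for each function separately go back to Peskun [13] and Tierney [16]. They rest on the Dirichlet form and require reversibility, or a substitute symmetry as in Andrieu and Livingstone [3]. Without such a symmetry the Dirichlet form is not enough.

*Example:* On the cycle $\mathbb Z_n$ with $n$ even, the simple random walk and the rotation $x\mapsto x+1$ have the same Dirichlet form. Yet the error constant of $\cos(2\pi x/n)$ has order $n^2$ for the walk and order $n$ for the rotation. A round trip between opposite points detects the difference, since it takes $n^2/2$ and $n$ steps on average.

Counting round trips is a common way to tune samplers (see Syed et al. [15]). We show that round trips between all pairs of sets account for the error of every estimator, up to logarithms. Let $K$ and $K'$ be irreducible kernels on a finite space with the same stationary law. Let $\kappa(A,B)$ be the mean round-trip time of $K$ between disjoint sets, and let $V(f)$ be its error constant for stationary runs. Primes refer to $K'$. Put

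$$\rho=\max_{A,B}\frac{\kappa(A,B)}{\kappa'(A,B)},\qquad D=\sup_f\frac{V(f)}{V'(f)},\qquad \ell=\log(2+T),$$

where $T$ is the relaxation time of $K$. Throughout, $C$ denotes an absolute constant, which may change from line to line.

- Our main result, in section 3, is
$$\frac{\rho}{C\ell}\le D\le C\ell^3\rho .$$
If $K'$ is reversible, then $D\le C\ell\rho$. The number of states and the smallest stationary probability do not appear. In particular, when $T$ is polynomial in the dimension of a problem, the loss is polylogarithmic in the dimension.

- We give an expression for $V(f)$, accurate within $C\ell^3$, that involves only $f$, the target and the round-trip times. We also show by an example that round trips between sets cannot be replaced by commute times between states, or by hitting times of sets from stationarity.

Next, in section 4, we return to the comparison made in [8].

- If $K'$ is the IMS with a positive proposal $q$, and $\theta=1-\|p-q\|_{TV}$, then for every $K$
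$$\frac{\theta\rho}{C}\le D\le\frac{C\rho}{\theta}.$$
So, up to the global factor of [8], the samplers that beat the IMS at estimation are those that beat it at round trips.

- In section 5 we prove that the three powers of $\ell$ above are all optimal.

Some ingredients are classical. Bounding the capacities of level sets by an energy is Maz'ya's method [9], developed for reversible chains by Schlichting and Slowik [14]. Averaging the forward and reversed potentials comes from the variational theory of Gaudillière and Landim [5]. The martingale decomposition in Proposition 2.2 is that of Kipnis and Varadhan [7], and the summation over scales in Lemma 3.3 is in the manner of Young [18]. The main new steps are Lemma 3.1, a capacitary inequality without reversibility, and Lemma 3.4, which converts slow round trips into large errors.

## 2 Round trips and errors for finite spaces

Let $p$ be a positive probability on $\Omega=\{1,\dots,n\}$, $n\ge2$. A *sampler* is an irreducible stochastic matrix $K$ with $pK=p$. It may be periodic. We write $(X_t)_{t\in\mathbb Z}$ for the stationary chain and $\tau(A)=\min\{t\ge0:X_t\in A\}$.

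Inner products and norms of functions are those of $L^2(p)$, and $\|\cdot\|_2$ is the $L^2$ norm of a random variable. A function $f$ is *centered* if $p(f)=\sum_i p_if_i=0$. Let $L=\mathbf I-K$. Its adjoint $L^*$ corresponds to the reversed chain, and the two chains share the Dirichlet form

$$\mathcal E(g)=\langle g,Lg\rangle=\tfrac12E[(g(X_1)-g(X_0))^2].$$

Following [4], the *relaxation time* $T$ is the norm of $L^{-1}$ on centered functions. It is the same for $L^*$, and $T\ge1/2$. For a reversible sampler it is the inverse of the spectral gap. Jensen's inequality gives $\|Lg\|^2\le2\mathcal E(g)$, so

$$\mathrm{Var}_p(g)\le2T^2\mathcal E(g).\tag{2.1}$$

**Definition 2.1** *Let $A,B$ be disjoint and nonempty. A* passage *from $A$ to $B$ is a time interval $[r,t]$ with $X_r\in A$, $X_t\in B$ and no visit to $A\cup B$ in between. The* capacity *$c(A,B)$ is the probability that such a passage ends at time $0$. The* round-trip time *is $\kappa(A,B)=1/c(A,B)$.*

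By the ergodic theorem, $c(A,B)$ is the long-run number of passages per step. Equivalently,

$$\kappa(A,B)=E_{\nu_A}[\tau(B)]+E_{\nu_B}[\tau(A)],$$

where $\nu_A$ and $\nu_B$ are the laws of the states at which passages arrive in $A$ and in $B$. For two single states this is the commute time.

Let $h=h_{A,B}$ be the function $h(x)=P_x(\tau(A)<\tau(B))$. The following facts are standard.

**Proposition 2.1**

*i) $c(A,B)=c(B,A)$, and the reversed chain has the same capacities. The capacity increases with $A$ and $B$, and $c(A_1\cup A_2,B)\le c(A_1,B)+c(A_2,B)$.*

*ii) $P(X_0\in A,\,X_t\in B)\le t\,c(A,B)$ for $t\ge1$.*

*iii) There are probabilities $\mu_A$ on $A$ and $\mu_B$ on $B$ such that*
$$\langle\phi,Lh\rangle=c(A,B)\,[\mu_A(\phi)-\mu_B(\phi)],\qquad\forall\phi .$$
*In particular, $\mathcal E(h)=c(A,B)$.*

*Proof:* Passages in the two directions alternate, and time reversal exchanges them. A passage between two sets contains a passage between any larger disjoint sets. A passage from $A_1\cup A_2$ to $B$ is a passage from $A_1$ or from $A_2$. This proves *i)*. The event in *ii)* forces a passage to end at one of the times $1,\dots,t$.

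For *iii)*, $Lh$ vanishes outside $A\cup B$ and is nonpositive on $B$. For $x\in A$, $p_xLh(x)$ is the probability that a passage to $B$ starts from $x$ at time $0$. These terms sum to $c(A,B)$, and $p(Lh)=0$. □

For a *reversible* sampler we shall also use the variational formulas (see [2], chapter 3)

$$c(A,B)=\min_{\phi|_A=1,\ \phi|_B=0}\mathcal E(\phi),\qquad E_p[\tau(A)]=\max_{\phi|_A=0}\frac{p(\phi)^2}{\mathcal E(\phi)}.\tag{2.2}$$

**Definition 2.2** *For centered $f$, let $S_t(f)=\sum_{i=0}^{t-1}f(X_i)$. The* error constant *of $f$ is*
$$V(f)=\sup_{t\ge1}\frac1tE[S_t(f)^2].$$

Thus $V(f)/t$ is the best bound of this form on the mean squared error that holds for all run lengths. From now on $f$ is always centered and nonzero. We shall compare $V$ with

$$W(f)=\sup_{s>0}\langle f,(s+L)^{-1}f\rangle .$$

**Proposition 2.2**

*i) $W(f)\le V(f)\le11\,W(f)$.*

*ii) If $K$ is reversible, then $W(f)=\langle f,L^{-1}f\rangle=\max_g\langle f,g\rangle^2/\mathcal E(g)$.*

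*iii) $V(Lh_{A,B})\le22\,c(A,B)$.*

*Proof:* *i)* Let $\gamma_j=\langle f,K^jf\rangle$ and $r=1/(1+s)$. Expanding the square gives

$$\gamma_0+2\sum_{j\ge1}r^j\gamma_j=(1-r)^2\sum_{t\ge1}r^{t-1}E[S_t(f)^2]\le V(f).$$

Also $\gamma_0\le V(f)$. Hence $\langle f,(s+L)^{-1}f\rangle=r\sum_{j\ge0}r^j\gamma_j\le V(f)$.

For the upper bound, take $s=1/t$ and $u=(s+L)^{-1}f$. Then

$$S_t(f)=sS_t(u)+u(X_0)-u(X_t)+\sum_{i=1}^t\big(u(X_i)-Ku(X_{i-1})\big).$$

The last sum has martingale increments, each with variance at most $2\mathcal E(u)$. Therefore

$$\|S_t(f)\|_2\le3\|u\|+\sqrt{2t\mathcal E(u)}\le\sqrt{11t\,(s\|u\|^2+\mathcal E(u))}=\sqrt{11t\langle f,u\rangle}.$$

*ii)* This follows from the spectral theorem and the Cauchy-Schwarz inequality.

*iii)* The matrix $G=s(s+L)^{-1}$ is stochastic, so $0\le Gh\le1$. By Proposition 2.1 *iii)*,
$$\langle Lh,(s+L)^{-1}Lh\rangle=\langle Lh,h-Gh\rangle\le2c(A,B).$$
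Now use *i)*. □

*Remark:* The asymptotic variance $\sigma^2(f)$ never exceeds $V(f)$. For reversible samplers $2W(f)=\sigma^2(f)+\|f\|^2$, so $V$ is equivalent to this familiar quantity. In general, $\sigma^2$ alone would be unsuitable. It vanishes for the rotation but not for the lazy rotation, whose round trips are only twice as long.

## 3 Hitting time analysis of the error

The link between round trips and errors is a functional of the level sets of a function. For an open interval $I=(a,b)$, let $c_g(I)=c(\{g\ge b\},\{g\le a\})$, with $c_g(I)=0$ if either set is empty. Define

$$\mathcal N(g)=\sup\sum_I|I|^2c_g(I),$$

where the supremum is over finite families of disjoint bounded open intervals. This quantity depends on $K$ only through its round-trip times, and it is unchanged by adding a constant to $g$.

### 3.1 A capacitary inequality without reversibility

**Lemma 3.1** *Let $s>0$ and $v=\langle f,(s+L)^{-1}f\rangle$. There is a centered $g$ with*
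$$\langle f,g\rangle=v,\qquad\|g\|^2\le4T^2v,\qquad\mathcal N(g)\le36v .$$

*Proof:* Put $u=(s+L)^{-1}f$, $u^*=(s+L^*)^{-1}f$ and $g=(u+u^*)/2$. These functions are centered. Let $M=s+(L+L^*)/2$ and

$$\|w\|_M^2=\langle w,Mw\rangle=\langle w,(s+L)w\rangle=s\|w\|^2+\mathcal E(w).$$

Then $\|u\|_M^2=\|u^*\|_M^2=\langle f,g\rangle=v$. Since $(s+L^*)u^*=(s+L)u$, we have $(s+L^*)g=Mu$. Consequently

$$\langle g,(s+L)w\rangle\le\sqrt v\,\|w\|_M,\qquad\forall w.\tag{3.1}$$

If $s\ge1$, then $\|g\|^2\le\|g\|_M^2\le v\le4T^2v$. If $s\le1$, then

$$\|g\|^2/T^2\le\|L^*g\|^2\le\|(s+L^*)g\|^2=\|Mu\|^2\le3v.$$

It remains to bound $\mathcal N(g)$. Take a finite family of disjoint intervals $I$ with $c_g(I)>0$. For each, choose a longest component of $I\setminus\{0\}$, and let $J$ be its open middle third. We call the other two thirds the *margins* of $J$. We have $|J|\ge|I|/6$ and $c_g(J)\ge c_g(I)$, so it suffices to prove that $\sum_J|J|^2c_g(J)\le v$.

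For $J=(a,b)$, let $A_J=\{g\ge b\}$, $B_J=\{g\le a\}$ and $h_J=h_{A_J,B_J}$. Define

$$w=\sum_{J\subset(0,\infty)}|J|\,h_J+\sum_{J\subset(-\infty,0)}|J|\,(h_J-1).$$

We need two properties of $w$.

First, $w(x)$ lies between $0$ and $g(x)$. Suppose that $g(x)\ge0$. The second sum vanishes at $x$. A term of the first sum is at most $|J|$, and it is nonzero only if the left margin of $J$ lies in $(0,g(x))$. The margins are disjoint, so $0\le w(x)\le g(x)$. The case $g(x)<0$ is symmetric. It follows that

$$\|w\|^2\le\langle g,w\rangle.\tag{3.2}$$

Second, for each $J$,

$$w(x)-w(y)\le g(x)-g(y),\qquad\forall x\in A_J,\ y\in B_J.\tag{3.3}$$

Indeed, every interval $J'$ contributes at most $|J'|$ to the left side. If $J'$ is to the right of $J$, it contributes only when its left margin lies in $(g(y),g(x))$. If $J'$ is to the left of $J$, it contributes only when its right margin lies there. These margins and $J$ itself are disjoint subintervals of $(g(y),g(x))$, which proves (3.3).

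Now $Lw=\sum_J|J|Lh_J$. Proposition 2.1 *iii)* and (3.3) give

$$\langle w,Lw\rangle\le\langle g,Lw\rangle,\qquad\sum_J|J|^2c_g(J)\le\langle g,Lw\rangle .$$

Together with (3.2) and (3.1), the first inequality shows that

$$\|w\|_M^2\le\langle g,(s+L)w\rangle\le\sqrt v\,\|w\|_M .$$

Hence $\|w\|_M\le\sqrt v$ and $\langle g,(s+L)w\rangle\le v$. Since $\langle g,w\rangle\ge0$, we conclude that $\sum_J|J|^2c_g(J)\le v$. □

### 3.2 From level sets to time averages

**Lemma 3.2** *For every $g$ and all integers $t,k\ge1$,*
$$E[(g(X_t)-g(X_0))^2]\le128\,t\,\big(k\,\mathcal N(g)+4^{-k}\|g\|^2\big).$$

*Proof:* Consider the dyadic intervals $(j2^r,(j+1)2^r)$, $j,r\in\mathbb Z$. Say that $I$ has class $i\ge1$ if $2^{i-1}\le\mathrm{dist}(0,I)/|I|<2^i$. The intervals of class $i$ and length $2^r$ lie in $\{2^{i+r-1}<|z|<2^{i+r}\}$. So the intervals of any one class are disjoint.

An open interval contains a dyadic interval of at least a quarter of its length. If the latter has $0$ as an endpoint, its outer half has class 1. Thus, whenever $g(x)\ne g(y)$, we can fix an interval $I_{xy}$ of some class, lying between $g(x)$ and $g(y)$, with $|g(x)-g(y)|\le8|I_{xy}|$.

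By Proposition 2.1 *ii)*, $P(I_{X_0X_t}=I)\le2t\,c_g(I)$. Each of the classes $1,\dots,k$ therefore contributes at most $128\,t\,\mathcal N(g)$ to the expectation. If $I_{xy}$ has class greater than $k$, then $|I_{xy}|\le2^{-k}\max\{|g(x)|,|g(y)|\}$. Such pairs contribute at most $128\cdot4^{-k}\|g\|^2$ in total. □

**Lemma 3.3** *For every $g$ and every integer $k\ge1$,*
$$\langle f,g\rangle^2\le66\,k^2\,V(f)\,\big(k\,\mathcal N(g)+2^{-k}\|g\|^2\big).$$
*If $K$ is reversible, the factor $k^2$ can be omitted.*

*Proof:* Put $Q=k\mathcal N(g)+2^{-k}\|g\|^2$. Let $F_j$ and $\tilde F_j$ be the averages of $f(X_i)$ over $0\le i<2^j$ and over $2^j\le i<2^{j+1}$. Define $G_j$ and $\tilde G_j$ in the same way from $g$. By stationarity,

$$E[F_jG_j]-E[F_{j+1}G_{j+1}]=\tfrac14E[(F_j-\tilde F_j)(G_j-\tilde G_j)].\tag{3.4}$$

We have $\|F_j-\tilde F_j\|_2^2\le4\cdot2^{-j}V(f)$. The variable $G_j-\tilde G_j$ is an average of increments of $g(X)$ at lag $2^j$, so Lemma 3.2 gives $\|G_j-\tilde G_j\|_2^2\le128\cdot2^jQ$. Hence (3.4) is at most $\sqrt{32V(f)Q}$ in absolute value.

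Also $E[F_0G_0]=\langle f,g\rangle$, and $|E[F_kG_k]|\le\sqrt{2^{-k}V(f)}\,\|g\|\le\sqrt{V(f)Q}$. Summing (3.4) over $j<k$ gives

$$|\langle f,g\rangle|\le(k\sqrt{32}+1)\sqrt{V(f)Q},$$

which proves the first claim.

If $K$ is reversible, Proposition 2.2 and Lemma 3.2 with $t=1$ give $\langle f,g\rangle^2\le V(f)\mathcal E(g)\le64V(f)Q$. □

### 3.3 The scale of a state

Fix disjoint nonempty sets $A,B$ and write $c=c(A,B)$. For $x\in A$, let

$$\psi_t(x)=P(X_i\in B\text{ for some }|i|<t\mid X_0=x).$$

This increases from $\psi_1(x)=0$ to $1$. The *scale* $j(x)$ is the largest $j\ge0$ with $\psi_{2^j}(x)<1/2$. By a *block* of length $t$ we mean $(X_0,\dots,X_{t-1})$.

**Lemma 3.4** *Consider a block of length $t=2^j$.*

*i) If $j(x)\ge j$ and $0\le i<t$, then $P(\text{the block meets }B\mid X_i=x)<1/2$.*

*ii) The block meets $\{x\in A:j(x)\le j\}$ with probability at most $24\,tc$.*

*iii) For at least one of the two sets $A$ and $B$, blocks of every length $t\ge T^2$ meet that set with probability at most $36\,tc$.*

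*Proof:* *i)* The probability is at most $\psi_t(x)$.

*ii)* If $j(x)\le j$, then $\psi_{2t}(x)\ge1/2$. So either the chain or its reversal, started at $x$, reaches $B$ in fewer than $2t$ steps with probability at least $1/4$. Let $A^\to$ be the set of $x\in A$ for which the forward chain does so. By the strong Markov property at the first visit to $A^\to$,

$$\tfrac14P(\text{the block meets }A^\to)\le P(\text{a passage from }A\text{ to }B\text{ ends in }\{1,\dots,3t\})\le3tc .$$

The same argument for the reversed chain covers the remaining states.

*iii)* Let $h^*$ be the function $h_{A,B}$ of the reversed chain. Thus $h^*(x)$ is the probability, given $X_0=x$, that the last visit to $A\cup B$ at or before time $0$ was in $A$. After exchanging $A$ and $B$ if necessary, $p(h^*)\le1/2$. Since $\mathcal E(h^*)=c$, Chebyshev's inequality and (2.1) give $p(\{h^*\ge3/4\})\le32T^2c$.

Past and future are independent given $X_0$. Therefore

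$$\tfrac14P(h^*(X_0)<3/4,\ \text{the block meets }A)\le P(\text{that last visit was in }B,\ \text{the block meets }A)\le tc,$$

because the last event forces a passage from $B$ to $A$ to end inside the block. Adding the two bounds proves *iii)*. □

We shall combine this lemma with the following instance of the Cauchy-Schwarz inequality. For every event $\Gamma$,

$$E[S_t(f)\mathbf 1_\Gamma]\le\sqrt{t\,V(f)\,P(\Gamma)}.\tag{3.5}$$

### 3.4 Main Result

**Theorem 3.5** *Let $K$ and $K'$ be samplers for $p$. Let $T$ be the relaxation time of $K$, let $\ell=\log(2+T)$, and put*
$$\rho=\max_{A,B}\frac{\kappa(A,B)}{\kappa'(A,B)},\qquad D=\sup_f\frac{V(f)}{V'(f)} .$$

*i) $D\le C\ell^3\rho$. If $K'$ is reversible, then $D\le C\ell\rho$.*

*ii) $\rho\le C\ell D$. If $K$ is reversible, then $\rho\le22D$.*

*Proof:* Let $k$ be the least integer with $2^k\ge256T^2$. Then $1\le k\le C\ell$.

*i)* We have $c'\le\rho c$ for all pairs of sets. Applied to $\{x\}$ and its complement, this gives $p_x(1-K'_{xx})\le\rho p_x$. Hence $K''=\mathbf I-L'/\rho$ is a sampler, and it is reversible if $K'$ is.

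The kernels $K'$ and $K''$ have the same functions $h_{A,B}$. Thus $c''=c'/\rho\le c$, and so $\mathcal N''\le\mathcal N$. Also $W''=\rho W'$, which gives $V''\le11\rho V'$.

Fix $f$ and $s$, and take $g$ and $v$ from Lemma 3.1 applied to $K$. Lemma 3.3, applied to $K''$, gives

$$v^2=\langle f,g\rangle^2\le66k^2V''(f)\,\big(36kv+2^{-k}4T^2v\big)\le Ck^3\rho\,V'(f)\,v .$$

Dividing by $v$ and taking the supremum over $s$, we get $V(f)\le11W(f)\le Ck^3\rho V'(f)$. If $K'$ is reversible, the factor $k^2$ is absent.

*ii)* Fix $A,B$, named so that Lemma 3.4 *iii)* applies to $A$, and let $c=c(A,B)$. Using the scales for $K$, split $A$ into

$$A_j=\{x\in A:j(x)=j\}\quad(0\le j<k),\qquad A_k=\{x\in A:j(x)\ge k\}.$$

For a nonempty $A_j$, put $c'_j=c'(A_j,B)$ and $f=L'h'_{A_j,B}$. This function vanishes outside $A_j\cup B$, is nonnegative on $A_j$, and satisfies $\sum_{x\in A_j}p_xf(x)=c'_j$. By Proposition 2.2 *iii)*,

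$$V(f)\le DV'(f)\le22Dc'_j.$$

Now run $K$ for $t=2^j$ steps. Let $\Gamma$ be the event that the block meets $A_j$ and avoids $B$. Then $P(\Gamma)\le36tc$, by Lemma 3.4 *ii)* if $j<k$ and by *iii)* if $j=k$. By Lemma 3.4 *i)*,

$$E[S_t(f)\mathbf 1_\Gamma]=\sum_{i=0}^{t-1}\sum_{x\in A_j}p_xf(x)\,P(\text{the block avoids }B\mid X_i=x)\ge\frac{tc'_j}2 .$$

Inequality (3.5) yields $(c'_j)^2\le144\,cV(f)$, so $c'_j\le CDc$. By subadditivity,

$$c'(A,B)\le\sum_jc'_j\le C(k+1)Dc.$$

Finally, let $K$ be reversible, and take $f=L'h'_{A,B}$ and $c'=c'(A,B)$. Then $\langle f,h_{A,B}\rangle=c'$, and Proposition 2.2 gives $(c')^2\le V(f)\mathcal E(h_{A,B})\le22Dc'c$. □

The same lemmas express the error of each estimator through hitting times.

**Theorem 3.6** *Let $H(f)=\sup_g\langle f,g\rangle^2/\mathcal N(g)$, over nonconstant $g$. For every sampler,*
$$\frac{V(f)}{396}\le H(f)\le C\ell^3V(f).$$
*For a reversible sampler, $\ell^3$ can be replaced by $\ell$.*

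*Proof:* Lemma 3.1 gives $W(f)\le36H(f)$, which proves the lower bound.

For the upper bound we may take $g$ centered. With $k$ as in the previous proof, (2.1) and Lemma 3.2 give

$$\|g\|^2\le128T^2\big(k\mathcal N(g)+4^{-k}\|g\|^2\big)\le128T^2k\,\mathcal N(g)+\tfrac12\|g\|^2 .$$

Thus $2^{-k}\|g\|^2\le k\mathcal N(g)$, and Lemma 3.3 completes the proof. □

For the IMS, the formula in [8] recovers every eigenvalue from hitting times. There is a counterpart for arbitrary samplers. Let $T=T_1\ge\dots\ge T_{n-1}$ be the singular values of $L^{-1}$ on centered functions.

**Corollary 3.7** *In the setting of Theorem 3.5, $T_r\le44D\,T'_r\le C\ell^3\rho\,T'_r$ for every $r$.*

*Proof:* By Proposition 2.2 *i)*, it suffices to show that

$$\frac{T_r}4\le\max_{\dim F=r}\ \min_{f\in F}\frac{W(f)}{\|f\|^2}\le T_r,$$

where $F$ ranges over spaces of centered functions.

On some such space, $\|Lf\|\le\|f\|/T_r$. Since $\|(s+L)^{-1}\|\le1/s$, the choice $s=2/T_r$ gives there

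$$s\langle f,(s+L)^{-1}f\rangle=\|f\|^2-\langle f,(s+L)^{-1}Lf\rangle\ge\|f\|^2/2.$$

This is the lower bound. On the other hand, every such space contains an $f$ with $\|L^{-1}f\|\le T_r\|f\|$. Since $\|Lw\|\le\|(s+L)w\|$ for all $w$, we have $\|(s+L)^{-1}f\|\le\|L^{-1}f\|$. This gives the upper bound. □

### 3.5 Example

We show that simpler hitting times would not suffice in Theorem 3.5. Take the complete binary tree of depth $d\ge2$, with $p_x$ proportional to $8^{-\mathrm{depth}(x)}$. Let $\epsilon=\min_xp_x/3$. Put $K_{xy}=\epsilon/p_x$ along the edges, with the remaining probability on the diagonal. To obtain $K'$, exchange the positions of $2^{d-2}$ leaves of the left half with those of $2^{d-2}$ leaves of the right half.

Both samplers are reversible. For both, all commute times between distinct states lie in $[1/\epsilon,2d/\epsilon]$. Moreover,

$$(\phi_x-\phi_y)^2\le2d\,\mathcal E(\phi)/\epsilon\tag{3.6}$$

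for all $\phi,x,y$, so $\ell\le Cd$.

Let $A$ be nonempty and put $Z=\epsilon^{-1}\sum_{x\notin A}p_x^2$. We claim that, for both samplers,

$$Z/6\le E_p[\tau(A)]\le4dZ .$$

The lower bound follows from (2.2) with $\phi=p\mathbf 1_{A^c}$. For the upper bound, let $\phi$ vanish on $A$. If the root is outside $A$, use (3.6) and $p_{\rm root}\ge3/4$. If the root is in $A$, write each $\phi_x$ as a sum of differences along the path to its nearest ancestor in $A$. The subtree of $y$ has mass at most $4p_y/3$, so

$$|p(\phi)|\le\tfrac43\sum_{y\notin A}p_y\,|\phi_y-\phi_{\mathrm{parent}(y)}|\le\tfrac43\sqrt{Z\,\mathcal E(\phi)} .$$

Thus all these hitting times agree within a factor $O(\log n)$. Now let $g$ be the indicator of the original left half. Then $\mathcal E(g)=\epsilon$ and $\mathcal E'(g)\ge2^{d-1}\epsilon$. For $f=L'g$, Proposition 2.2 *ii)* gives $W(f)/W'(f)\ge2^{d-1}$. Hence $D\ge n/C$.

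## 4 IMS vs. an arbitrary sampler

The logarithms disappear when errors are compared with a weighted sum of squares. For positive weights $m_i$, write $m(A)=\sum_{i\in A}m_i$ and

$$U_m(f)=\sum_i\frac{p_i^2f_i^2}{m_i}.$$

For reversible samplers the next theorem is a form of Maz'ya's criterion [9, 14]. For $m=p$ it is closely related to the results of [4] and [6]. Here both the sampler and the weights are arbitrary.

**Theorem 4.1** *For any sampler and any positive weights, put*
$$\alpha=\max_{A,B}\ \kappa(A,B)\min\{m(A),m(B)\},\qquad\beta=\sup_f\frac{V(f)}{U_m(f)}.$$
*Then $\alpha/C\le\beta\le C\alpha$.*

*Proof:* For the upper bound, take $g$ and $v$ from Lemma 3.1, and let $z$ be a median of $g$ under $m$. For $r\in\mathbb Z$, the interval $I_r=(z+2^{r-1},z+2^r)$ satisfies $c_g(I_r)\ge m(\{g\ge z+2^r\})/\alpha$. The analogous bound holds to the left of $z$. Multiplying by $|I_r|^2$ and summing, we obtain

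$$\sum_im_i(g_i-z)^2\le16\alpha\,\mathcal N(g)\le576\,\alpha v .$$

Therefore $v^2=\langle f,g-z\rangle^2\le576\,\alpha v\,U_m(f)$, and $V(f)\le11W(f)\le C\alpha U_m(f)$.

For the lower bound, fix $A,B$ and put $m_0=\min\{m(A),m(B)\}$. Let $j$ be a median of the scale on $A$ under $m$. The sets

$$A^-=\{x\in A:j(x)\le j\},\qquad A^+=\{x\in A:j(x)\ge j\}$$

both have weight at least $m_0/2$. For a set $R$, let $d_R(x)=m_x\mathbf 1_R(x)/(p_x\,m(R))$. Then $p(d_R)=1$ and $U_m(d_R)=1/m(R)$. The functions

$$f_1=d_{A^-}-d_{A^+},\qquad f_2=d_{A^+}-d_B$$

are centered, and their error constants are at most $8\beta/m_0$.

Take a block of length $t=2^j$. Let $\Gamma_1$ be the event that it meets $A^-$, and $\Gamma_2$ the event that it meets $A^-$ and avoids $B$. Then

$$S_t(f_1)\mathbf 1_{\Gamma_1}+S_t(f_2)\mathbf 1_{\Gamma_2}=S_t(d_{A^-})-S_t(d_{A^+})\mathbf 1_{\Gamma_1\setminus\Gamma_2}.$$

On $\Gamma_1\setminus\Gamma_2$ the block meets $B$. By Lemma 3.4 *i)*, the right side therefore has expectation at least $t-t/2$. By Lemma 3.4 *ii)* and (3.5), the left side has expectation at most $2t\sqrt{192\,\beta\,c(A,B)/m_0}$. Hence $m_0\,\kappa(A,B)\le C\beta$. □

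Recall that the IMS with proposal $q$ is the reversible sampler given by $p_iK_{ij}=\min\{p_iq_j,\,p_jq_i\}$ for $i\ne j$.

**Corollary 4.2** *Let $K'$ be the IMS with a positive proposal $q$, and let $\theta=1-\|p-q\|_{TV}$. For every sampler $K$, the ratios in Theorem 3.5 satisfy*
$$\frac{\theta\rho}C\le D\le\frac{C\rho}\theta .$$

*Proof:* Take $m_i=\min\{p_i,q_i\}$, so that $m(\Omega)=\theta$. We have $p_iK'_{ij}\ge m_im_j$ for $i\ne j$, and $\sum_{j\ne i}p_iK'_{ij}\le m_i$. Writing $\Phi(g)=\min_z\sum_im_i(g_i-z)^2$, we obtain

$$\theta\,\Phi(g)\le\mathcal E'(g)\le2\,\Phi(g).$$

The maximum of $\langle f,g\rangle^2/\Phi(g)$ is $U_m(f)$. The minimum of $\Phi$ over functions equal to $1$ on $A$ and $0$ on $B$ is $m(A)m(B)/(m(A)+m(B))$. So Proposition 2.2 and (2.2) give

$$\tfrac12U_m(f)\le V'(f)\le\frac{11}\theta U_m(f),\qquad\frac12\le\kappa'(A,B)\min\{m(A),m(B)\}\le\frac2\theta .$$

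Thus $\theta\beta/11\le D\le2\beta$ and $\theta\alpha/2\le\rho\le2\alpha$. Now apply Theorem 4.1. □

*Remark:* The weights $1/m_i$ are the local factors of [8]. Up to $C/\theta$, the error constant of the IMS is therefore $\sum_ip_i^2f_i^2E[\tau(i)]$, with the mean hitting times computed there.

## 5 Optimality of the logarithmic factors

**Theorem 5.1** *For each of the following statements there is a sequence of pairs of samplers, with uniform targets and $\ell\to\infty$, that satisfies it.*

*i) $K$ is reversible and $D\ge\ell^3\rho/C$.*

*ii) $K$ and $K'$ are reversible and $D\ge\ell\rho/C$.*

*iii) $K'$ is reversible and $\rho\ge\ell D/C$.*

*Proof:* Parts *i)* and *ii)* use one construction.

*A function on a cycle.* Let $N=2^k$, $k\ge2$. We form a cyclic sequence of levels in $\{0,\dots,N\}$. For $a=0,\dots,N-1$ in turn, move to the base level $a$. Then, for each $0\le i\le k$ such that $2^i$ divides $a$, make $N/2^i$ excursions $a\to a+2^i\to a$. Finish with the level $N$. There are at most $4N^2$ terms.

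Repeat each term $2N$ times. This defines a function $g$ on a cycle $\mathbb Z_n$, with $N\le n\le8N^3$. Put $\Delta_z=g(z)-g(z-1)$. The excursions of each height contribute $2N^2$ to the sum of squared jumps, so

$$\Sigma:=\sum_z\Delta_z^2\ge kN^2 .$$

For integers $0\le a<b\le N$, one turn of the cycle contains at most $3N/(b-a)$ passages from $\{g\le a\}$ to $\{g\ge b\}$. To see this, note that while the base is at most $a$, such a passage requires an excursion whose range contains $[a,b]$. For each $2^i\ge b-a$ there are at most $N/2^i$ of these. Once the base exceeds $a$, at most one more passage ends.

*The sampler $K$.* Choose a state $x_a$ on each level $a$. Join $x_a$ to $x_{a+1}$ by an edge of weight $N$, and to every other state of level $a$ by an edge of weight $n$. Let $K$ cross each edge with probability equal to its weight divided by $3n^2$, and hold otherwise. Then $K$ is symmetric, and $\mathcal E=\mathcal F/(3n^3)$, where

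$$\mathcal F(\phi)=N\sum_{a<N}\big(\phi(x_{a+1})-\phi(x_a)\big)^2+n\sum_x\big(\phi(x)-\phi(x_{g(x)})\big)^2 .$$

Since $(\phi(x)-\phi(y))^2\le n\mathcal F(\phi)$, we have $T\le3n^4$ and $\ell\le Ck$. Since $\mathcal F(g)=N^2$, Proposition 2.2 gives

$$V(f)\ge3n^3\langle f,g\rangle^2/N^2,\qquad\forall f.\tag{5.1}$$

*Comparison of round trips.* Fix $A,B$ and let $h=h_{A,B}$ for $K$. Let $\nu$ be the number of passages from $A$ to $B$ in one turn of the cycle. We claim that $\nu\le54\mathcal F(h)$.

If $|h(x)-h(x_{g(x)})|\ge1/3$ for some $x$, then $\mathcal F(h)\ge n/9\ge\nu/9$. Otherwise $h(x_a)>2/3$ on the levels that meet $A$, and $h(x_a)<1/3$ on those that meet $B$. List all these levels in increasing order. Call $[a,b]$ a *gap* if $a$ and $b$ are consecutive in the list and of opposite types. Each gap contributes at least $N/(9(b-a))$ to $\mathcal F(h)$. Every passage from $A$ to $B$ crosses some gap in one of the two directions, so $\nu\le\sum_{\rm gaps}6N/(b-a)$. This proves the claim.

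The rotation has capacity $\nu/n\le162n^2c(A,B)$. The simple random walk has the same Dirichlet form, so by (2.2) its capacity is no larger. With either of these as $K'$,

$$\rho\le162n^2.\tag{5.2}$$

*Part ii).* Let $K'$ be the simple random walk and $f=L'g$. Then $\langle f,g\rangle=W'(f)=\Sigma/(2n)$. By (5.1) and (5.2),

$$D\ge\frac{n^2\Sigma}{CN^2}\ge\frac{k\rho}C.$$

*Part i).* Let $K'$ be the rotation. Around each jump $z$, set

$$f(z+i)=\frac{\Delta_z}{i+1},\qquad f(z-1-i)=-\frac{\Delta_z}{i+1},\qquad0\le i<N,$$

and set $f=0$ elsewhere. These neighborhoods are disjoint, and $f$ is centered. With $\eta_r=\sum_{j=1}^r1/j$, we have $\langle f,g\rangle=\eta_N\Sigma/n\ge k\Sigma/(Cn)$.

To bound $V'(f)$, fix $t$ and put $r=\min\{t,N\}$. Write $f=f_1+f_2$, where $f_1$ keeps the terms with $i<r$. Then $f_1(x)=F(x+1)-F(x)$, where $F(z+i)=-\Delta_z(\eta_r-\eta_{|i|})$ for $|i|<r$ and $F=0$ elsewhere. Since $\eta_r-\eta_i\le1+\log(r/(i+1))$ for $0\le i<r$, we have $\|F\|^2\le Cr\Sigma/n$. Also $\|f_2\|^2\le2\Sigma/(tn)$. Therefore, for the rotation,

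$$\|S_t(f)\|_2\le2\|F\|+t\|f_2\|\le C\sqrt{t\Sigma/n}.$$

So $V'(f)\le C\Sigma/n$. By (5.1) and (5.2),

$$D\ge\frac{k^2n^2\Sigma}{CN^2}\ge\frac{k^3\rho}C .$$

*Part iii).* Let $K$ be the rotation of $\mathbb Z_n$, $n$ even, so that $T\le n$. Let $K'_{xy}=1/(4\,\mathrm{dist}(x,y)^2)$ for $x\ne y$, with the remaining probability on the diagonal. Expand $f$ in characters, with frequencies $0<|\omega|\le\pi$. Since $\sin^2(t\omega/2)\le t|\sin(\omega/2)|$,

$$V(f)=\sup_t\sum_\omega|\hat f(\omega)|^2\frac{\sin^2(t\omega/2)}{t\sin^2(\omega/2)}\le\pi\sum_\omega\frac{|\hat f(\omega)|^2}{|\omega|}.$$

The eigenvalue of $L'$ at $\omega$ is at most $\sum_{d\ge1}\min\{2,\omega^2d^2\}/d^2\le C|\omega|$. Hence $V(f)\le CW'(f)$, and $D\le C$.

Now let $A,B$ be complementary half circles. Then $c(A,B)=1/n$. For each $d\le n/2$, at least $d$ pairs in $A\times B$ are at distance $d$, so $c'(A,B)\ge\eta_{n/2}/(4n)$. Thus $\rho\ge(\log n)/C\ge\ell D/C$.

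In each construction $D/\rho$ or $\rho/D$ tends to infinity, so Theorem 3.5 forces $\ell\to\infty$. □

## 6 Conclusion

For irreducible chains on a finite space, round-trip times and stationary estimation errors order samplers in the same way, up to powers of the logarithm of the relaxation time. We have found the optimal powers in both directions. Neither reversibility nor an eigenanalysis is needed. Against the IMS, the only loss is a constant times the global factor of Maciuca and Zhu.

Two questions remain. Our errors are those of stationary runs, and we have not treated the bias caused by an arbitrary initial law. Also, the examples in section 5 dominate in one direction only. We do not know how far apart the errors of two samplers can be when all their round-trip times agree within a constant factor, beyond the bound given by Theorem 3.5.
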